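# Hardness of Identifying Constant Width Binary Decision Diagrams from Uniform Examples under LPN Assumptions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An Ordered Binary Decision Diagram (BDD) [1] computes a Boolean function by reading the variables once, in a prescribed order. When the ordering is fixed, the smallest BDD of a completely specified function is unique and is easily obtained from any other BDD for it. The situation changes when the function is known only through examples.

Takenaga and Yajima [2] proved that it is NP-complete to decide whether given examples are satisfied by a BDD of a given width or size. They concluded that such BDD's cannot be PAC-learned by hypotheses of the same width or size unless NP = RP. [3] extends this to nearly tight hardness of approximation. In these results the examples are chosen by an adversary, the width grows with the instance, and the form of the hypothesis is restricted. [4] removes the last restriction for automata under cryptographic assumptions, but uses a special distribution of examples. These results leave open whether a really narrow BDD can be identified from really random examples.

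Several works approach this question. [5] shows that BDD's with a known ordering are learnable from membership and equivalence queries. [6] and [7] learn width 2 without membership queries. [6] also shows that learning width 3 under arbitrary distributions is as hard as learning DNF, and relates it to a very restricted form of parity with noise. The learnability of automata under the uniform distribution was asked in [8]. [9] gives a negative answer assuming local pseudorandom generators of polynomial stretch, but its theorem puts no fixed bound on the width. [10] conjectures the hardness of a particular function which has constant width.

In this paper, we base the hardness of constant width on Learning Parity with Noise (LPN) [11]. For every constant noise rate, the best known algorithm for LPN in dimension $n$ takes time $2^{O(n/\log n)}$ [12]. In the following results the ordering is known, the examples are uniformly distributed and free of noise, and the hypothesis may be any circuit. $N$ denotes the number of variables.

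- If LPN has no polynomial time algorithm at any constant noise rate, then BDD's of **width 4** are not even weakly learnable in polynomial time.
- If LPN has no polynomial time algorithm at noise rate $n^{-\epsilon}$ for some $\epsilon>0$, the same holds for **width 3**. Under this assumption, width $w$ is learnable if and only if $w\le 2$.
- If LPN is subexponentially hard at some noise rate $n^{-\epsilon}$, then weakly learning width 4 requires time $2^{N^{\Omega(1)}}$.

Under the first assumption, the identification problem of [2] is also hard for random assignments. From polynomially many uniform examples of a width 4 BDD, say $m\ge N^2$, one cannot efficiently find a consistent BDD with $m/(4\log m)$ nodes.

These results also bear on a problem in cryptography. A random function is weakly pseudorandom if its uniform examples cannot be told from randomly labeled ones. [13] conjectured that $G(Ax)$ has this property for a random matrix $A$ over $GF(2)$ and a certain constant depth circuit $G$. That candidate was broken in quasi-polynomial time [14], and [15] proposed a modification which resists the attack. Constructions proved secure are known in $NC^1$, from LPN with noise rate $n^{-\epsilon}$ [16, 17], and in $TC^0$, from lattice problems [18]. Under the third assumption above, we prove that $G(Ax)$ has subexponential security for an explicit $G$ of depth 3.

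We use several earlier ideas. Producing the noise for one secret from other secrets appears in [19] and [16]. Conjunctions of geometrically decreasing probability appear in the candidate function of [20], which rests on a new assumption. Noisy samples from a hidden subspace are studied in [21], and [22] combines LPN samples linearly to obtain dependent noise. The computation of sums of parities modulo 3 in width 3 goes back to [23]. Our main step is to mix the LPN samples by a new invertible matrix for every example. This hides whether a conjunction of parities is true, and the function itself needs no memory for it.

## 2 Binary Decision Diagrams

A BDD on $x_1,\dots,x_N$ is a directed acyclic graph with a root and two value nodes, 0 and 1. Every other node is labeled by a variable and has a 0-edge and a 1-edge. The variables on every path respect a common ordering. An assignment selects a path from the root, and the value node at its end is the value of the function.

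All the BDD's that we construct have the ordering $x_1,\dots,x_N$ and are *dense*, that is, every path reads every variable. The nodes labeled $x_i$ form level $i$, and the *width* is the largest number of nodes in a level. For dense BDD's this agrees with the definition in [2]. We say that a function has width $w$ if it has such a BDD of width at most $w$.

A *uniform example* of $f$ is a pair $\langle x,f(x)\rangle$ with $x$ uniform in $\{0,1\}^N$. A *null example* is a pair $\langle x,b\rangle$ with $x$ and $b$ uniform and independent.

Let $F$ be a random function, which is drawn once and then fixed. A *test* for $F$ is a randomized algorithm that receives $m$ independent examples. Its *advantage* is the absolute difference between its acceptance probabilities on uniform examples of $F$ and on null examples.

We write $\mathbb F_q$ for the field with $q$ elements. Logarithms are to base 2.

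## 3 Binary Decision Diagram Identification from Uniform Examples

### 3.1 Parities with Noise

A *block* is a vector $u=(a,c)\in\mathbb F_2^n\times\mathbb F_2$, and $a$ is its *body*. For a secret $s\in\mathbb F_2^n$, let
$$par_s(u)=s\cdot a\oplus c .$$
The *parity vector* of a list of blocks consists of their values under $par_s$. For fixed $s$, a list is determined by its bodies and its parity vector. For uniform blocks, these two are uniform and independent.

The *noisy source* with secret $s$ emits independent blocks. Each has a uniform body and, independently of the body, parity 1 with probability $\eta$. The *uniform source* emits independent uniform blocks. The noise rate $\eta$ is a rational number with $0<\eta<1/2$.

**Definition :** LPN$(n,\eta)$

Input : Access to the noisy source with a uniformly random secret, or to the uniform source.

Output : Is the source noisy?

The advantage of an algorithm for LPN is defined as for tests. An algorithm with inverse polynomial advantage can be used to recover the secret with polynomial overhead [11, 24].

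We allow algorithms to make random choices with rational probabilities. With fair coins, our choices can be made in polynomial time with error $2^{-N}$ per example, which affects none of the corollaries. The notation $poly(N)$ includes a polynomial dependence on the length of $\eta$.

Both reductions use the following procedure, where $T$ is an invertible $t\times t$ matrix over $\mathbb F_2$ and $y\in\mathbb F_2^t$.

**[Algorithm Mix$(T,y)$]**

1 : Draw new blocks $u_1,\dots,u_t$ from the source.

2 : Output the blocks $u_i'=\sum_j T_{ij}u_j+(0,y_i)$, $1\le i\le t$.

**Lemma 1** With the uniform source, the output of Mix$(T,y)$ is uniform. With the noisy source, its parity vector is $y+Te$, where the bits of $e$ are independent and equal to 1 with probability $\eta$. Its bodies are then uniform and independent of $e$.

**Proof** The map is a bijection on lists of blocks, and it induces a bijection on lists of bodies. The function $par_s$ is linear, and $par_s(0,y_i)=y_i$. Let $e$ be the parity vector of $u_1,\dots,u_t$. □

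Let $S_t(\pi)$ be the distribution on $\mathbb F_2^t$ that gives probability $\pi$ to the zero vector and equal probabilities to all the other vectors.

**Lemma 2** Suppose that $\eta^t\le\pi\le(1-\eta)^t$ and $\pi$ is rational. We can generate $t$ blocks in polynomial time with the following distribution. With the uniform source, they are uniform. With the noisy source, the bodies are uniform, and the parity vector is independent of them and has distribution $S_t(\pi)$.

**Proof** Write $\pi=\theta(1-\eta)^t+(1-\theta)\eta^t$ with $0\le\theta\le1$. Let $e_0$ be the all-0 vector with probability $\theta$ and the all-1 vector otherwise. Choose a uniform invertible matrix $T$ and run Mix$(T,Te_0)$.

With the noisy source, the parity vector is $T(e_0+e)$. It is zero exactly when $e=e_0$, which has probability $\pi$. For any fixed nonzero $e_0+e$, it is uniform over the nonzero vectors. The other claims follow from Lemma 1. □

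Let $H$ and $H'$ be distributions on lists of $m$ examples. We write $H\to H'$ if an algorithm running in time $m\cdot poly(N)$ outputs $H$ from the noisy source with a random secret, and outputs $H'$ from the uniform source.

Suppose that a test separates the two ends of a chain of $J$ arrows with advantage $\delta$. Choose one of the arrows at random, run its algorithm, and apply the test. The differences of the acceptance probabilities telescope, so this solves LPN$(n,\eta)$ with advantage $\delta/J$.

Let $NULL$ be the distribution of $m$ null examples. The next lemma gives the last arrow of both of our chains.

**Lemma 3** Let $\beta$ be rational with $\eta\le\beta\le1-\eta$. Let $H$ consist of $m$ uniform assignments with labels $par_{s_0}(u_0)\oplus o$. Here $s_0$ is one random secret, $u_0$ is a designated block of the assignment, and $o$ is a new random bit with $\Pr[o=1]=\beta$ for each example. Then $H\to NULL$.

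**Proof** In $H$ the label $b$ is uniform. Given $b$, the parity of $u_0$ is 0 with probability $\Pr[o=b]\in[\eta,1-\eta]$. So we choose $b$ uniformly, generate $u_0$ by Lemma 2 with $t=1$ and $\pi=\Pr[o=b]$, and choose the other variables uniformly. □

### 3.2 Reductions to Width Four and Width Three

**Theorem 1** Let $n\ge1$, $k\ge5$ and $R$ be integers, and suppose that $\eta\le1/8$ and $R\ge6(1-\eta)^{-k}$. There is a random function $F$ of width 4 on $N$ variables, $n<N\le2Rk^2(n+1)$, with the following property. If a test for $F$ uses $m$ examples, runs in time $\tau$ and has advantage $\delta$, then LPN$(n,\eta)$ can be solved in time $\tau+m\cdot poly(N)$ with advantage at least
$$\frac{\delta-4mR\,2^{-k}}{2Rk}.$$

**Proof** First, we define $F$. There are $M=2R(k-3)$ *terms*, namely $2R$ terms of each size $4,5,\dots,k$. They are numbered $1,\dots,M$ in order of nondecreasing size, and $t_j$ is the size of term $j$. Term $j$ has $t_j$ blocks of variables of its own. An assignment consists of the blocks of terms $1,\dots,M$ in this order, followed by one more block $u_0$. The number of blocks is
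$$L=1+R(k^2+k-12)\le 2Rk^2,$$
and $N=L(n+1)$.

Choose independent uniform secrets $s_0,s_1,\dots,s_M$. Let $z_j=1$ if all the blocks of term $j$ have parity 0 under $s_j$, and let $z_j=0$ otherwise. On a uniform assignment, $z_j=1$ with probability $2^{-t_j}$. Define
$$last(z_1,\dots,z_M)=\max\bigl(\{0\}\cup\{j\mid z_j=1\}\bigr)\bmod 2,$$
$$F=par_{s_0}(u_0)\oplus last(z_1,\dots,z_M).$$

We check the width. Before term $j$, the BDD holds the bit $last(z_1,\dots,z_{j-1})$, which is 0 for $j=1$. If this bit equals $j\bmod2$, term $j$ cannot change it, and one node in each level carries it across the term. Otherwise the BDD evaluates $z_j$ with three nodes in each level. Two of them hold the partial parity of the current block, as long as all the earlier blocks of the term had parity 0. The third records that some block had parity 1. At the end of the term these four nodes lead to two. The block $u_0$ needs two nodes in each level. Hence $F$ has width 4.

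Next, we replace the terms by random bits, starting from the last one. For $0\le j\le M$, let $H_j$ be the distribution of $m$ uniform examples of $F$ with the following change. In each example and for each $i>j$, the bit $z_i$ is replaced by a new independent bit that is 1 with probability $2^{-t_i}$. Thus $H_M$ consists of true examples of $F$. We write $o$ for the value of $last$ in an example.

For $3\le t<k$, put $\lambda_t=3(2^{-t}+1/R)$. We need the following estimates.

**Propositions** 1. Let $3\le t<k$. Fix the bits $z_i$ of the terms of size at most $t$ arbitrarily, and let the others be independent with $\Pr[z_i=1]=2^{-t_i}$. Then $\Pr[o=b]\ge2^{-t}/\lambda_t$ for both $b=0$ and $b=1$.

2\. If $4\le t<k$, then $\lambda_t\le(1-\eta)^t$.

**Proof** 1. Put $p=2^{-t}$. Some term of size $t+1$ has $z_i=1$ with probability
$$1-(1-p/2)^{2R}\ \ge\ 1-\exp(-Rp)\ \ge\ \frac{Rp}{1+Rp}\ =\ \frac{3p}{\lambda_t}.$$
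Group the terms of size greater than $t$ into pairs $(2i-1,2i)$. The two terms of a pair have the same probability $p'\le1/2$. Condition on a given pair being the last one that contains a 1. Then $o=1$ with probability $(1-p')/(2-p')\ge1/3$, and $o=0$ with probability $1/(2-p')\ge1/3$. Such a pair exists with probability at least $3p/\lambda_t$, and the claim follows.

2\. As $(7/4)^4>6$, we have $3\cdot2^{-t}\le\frac12(7/8)^t\le\frac12(1-\eta)^t$. Also $3/R\le\frac12(1-\eta)^k\le\frac12(1-\eta)^t$. □

We now pass from $H_M$ to $NULL$ in three stages.

**1. The terms of size $k$.**

Generate $H_M$ and $H_{M-2R}$ with the same secrets and assignments. The labels of an example differ only if one of the last $2R$ true bits, or one of their $2R$ replacements, is 1. Hence the statistical distance is at most $4mR\,2^{-k}$.

**2. The terms $j$ with $1\le j\le M-2R$.**

We show $H_j\to H_{j-1}$. Put $t=t_j$ and $p=2^{-t}$, so that $4\le t<k$. Choose $s_0,\dots,s_{j-1}$ once, and generate each example as follows. The secret of the source plays the role of $s_j$.

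**[Algorithm Example$(j)$]**

1 : Choose all the blocks outside term $j$ uniformly, and compute $z_1,\dots,z_{j-1}$.

2 : Draw independent bits $z_j,\dots,z_M$ with $\Pr[z_i=1]=2^{-t_i}$. Let $b$ be the resulting value of $o$, and discard these bits.

3 : Compute $\pi=\Pr[z_j=1\mid o=b]$, where the probability refers to the experiment of step 2 with $z_1,\dots,z_{j-1}$ fixed.

4 : Generate the blocks of term $j$ by Lemma 2 with this $\pi$.

5 : Output the assignment with the label $par_{s_0}(u_0)\oplus b$.

Step 3 takes polynomial time, because the distribution of $last$ can be updated one term at a time. To justify step 4, write
$$\pi=p\cdot\frac{\Pr[o=b\mid z_j=1]}{\Pr[o=b]}.$$
By Proposition 1, the numerator and the denominator both lie in $[p/\lambda_t,\,1]$. With Proposition 2 this gives
$$\eta^t\le4^{-t}\le p^2/\lambda_t\le\pi\le\lambda_t\le(1-\eta)^t ,$$
as Lemma 2 requires.

With the uniform source, the blocks of term $j$ are uniform and independent of $b$ and of the other blocks. The output is therefore $H_{j-1}$.

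Now consider an example of $H_j$, and fix the secrets and all the blocks outside term $j$. The parity vector $v$ of term $j$ is uniform, so $o$ has the same distribution as $b$ in step 2. Moreover, $o$ depends on the blocks of term $j$ only through the event $v=0$. Hence, given $o=b$, the bodies are uniform, and $v$ is independent of them with distribution $S_t(\pi)$. This is exactly what step 4 generates from the noisy source. Given the secrets, different examples are independent in both experiments. The output is therefore $H_j$.

**3. The block $u_0$.**

In $H_0$ the bit $o$ is independent of the assignment. By Proposition 1 with $t=3$, and as $R\ge6$, each of its values has probability at least $1/(3+24/R)\ge1/7>\eta$. Lemma 3 gives $H_0\to NULL$.

The test separates $H_{M-2R}$ from $NULL$ with advantage at least $\delta-4mR\,2^{-k}$. These distributions are joined by $M-2R+1\le2Rk$ arrows, which proves the theorem. □

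For width 3 we use a different function. We choose the matrix so that a few errors have no effect on its value.

**Theorem 2** For every integer $d\ge1$ there are an integer $\ell$ and a number $\eta_0>0$ such that the following holds for all $n\ge1$ and $\eta\le\eta_0$. There is a random function $F$ of width 3 on $N=(\ell+1)(n+1)$ variables with the following property. If a test for $F$ uses $m$ examples, runs in time $\tau$ and has advantage $\delta$, then LPN$(n,\eta)$ can be solved in time $\tau+m\cdot poly(N)$ with advantage at least $\bigl(\delta-m(\ell\eta)^{d+1}\bigr)/2$. The polynomial may depend on $d$.

**Proof** Put $g=(3^{d+1}-1)/2$ and $\ell=12g^2$. For $y\in\mathbb F_2^\ell$, let $sum(y)=\sum_i(-1)^{y_i}\in\mathbb F_3$. Let $|e|$ denote the number of 1's in $e$.

**Lemma 4** For every $y\in\mathbb F_2^\ell$ there is an invertible matrix $T_y$ over $\mathbb F_2$ such that $sum(y+T_ye)=sum(y)$ whenever $|e|\le d$.

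**Proof** Consider a list of pairwise linearly independent vectors $p_i$ in a finite vector space over $\mathbb F_3$, with signs $\sigma_i\in\{1,-1\}$. We call it *balanced* if
$$\sum_i\sigma_i\,Q(p_i)=0$$
for every product $Q=\varphi_1^2\cdots\varphi_h^2$ of squares of linear forms with $1\le h\le d$. Its *type* is $(a,b)$ if it has $a$ positive and $b$ negative signs. We obtain balanced lists in three ways.

1. Let $r>d$, and take one nonzero vector from each one-dimensional subspace of $\mathbb F_3^r$, with sign 1. As $Q$ has degree less than $2r$, each of its monomials has a variable with exponent 0 or 1. Hence $Q$ sums to 0 over $\mathbb F_3^r$. Since $Q(0)=0$ and $Q(-p)=Q(p)$, this sum is twice the sum over the list, so the list is balanced. The cases $r=d+1$ and $r=d+2$ give the types $(g,0)$ and $(3g+1,0)$.

2. Take two subspaces of dimension $d+1$ whose intersection has dimension 1, and add the identities of case 1 for them. The common vector receives the coefficient $2=-1$. This gives the type $(2g-2,1)$.

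3. Reversing all the signs turns the type $(a,b)$ into $(b,a)$. Placing two balanced lists in the two summands of a direct sum adds their types.

Every type $(a,b)$ with $a+b=\ell$ occurs. Indeed, we may assume $a\ge b$. Write $b=qg+b'$ with $0\le b'<g$, and use $q$ lists of type $(0,g)$ and $b'$ lists of type $(2g-2,1)$. The number of positive signs still needed is
$$a'=a-b'(2g-2)\ge4g^2\ge g(3g+1).$$
Use $a'\bmod g$ lists of type $(3g+1,0)$. What remains is a nonnegative multiple of $g$, which we cover by lists of type $(g,0)$.

Hence there is a balanced list $p_1,\dots,p_\ell$ in some $\mathbb F_3^r$ with $\sigma_i=(-1)^{y_i}$. For a linear form $\varphi$, let $v_\varphi\in\mathbb F_2^\ell$ have 1 exactly in the positions $i$ with $\varphi(p_i)\ne0$.

Fix $i$, and add the vectors $v_\varphi$ over all $\varphi$ with $\varphi(p_i)=1$. Position $i$ receives $3^{r-1}$ ones. By pairwise independence, every other position receives $2\cdot3^{r-2}$ ones. The sum is thus the $i$-th unit vector, and the vectors $v_\varphi$ span $\mathbb F_2^\ell$. Let the columns of $T_y$ be a basis chosen among them.

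In $\mathbb F_3$, the value $1+\varphi(p_i)^2$ is $-1$ if $\varphi(p_i)\neq0$, and 1 otherwise. Therefore, for $h\le d$,
$$sum(y+v_{\varphi_1}+\dots+v_{\varphi_h})=\sum_i\sigma_i\prod_{j=1}^h\bigl(1+\varphi_j(p_i)^2\bigr)=\sum_i\sigma_i=sum(y).$$
The second equality follows by expanding the product, because the list is balanced. □

We now define $F$. Let $D$ be the invertible matrix with $(Dy)_i=y_i\oplus\dots\oplus y_\ell$. Let $f(y)=1$ if $sum(Dy)=0$, and $f(y)=0$ otherwise. By Lemma 4, the matrix $T'_y=D^{-1}T_{Dy}$ satisfies
$$f(y+T'_ye)=f(y)\qquad(|e|\le d).\tag{1}$$
The variables form the blocks $u_1,\dots,u_\ell,u_0$ in this order. For independent uniform secrets $s$ and $s_0$, let
$$F=par_{s_0}(u_0)\oplus f\bigl(par_s(u_1),\dots,par_s(u_\ell)\bigr).$$

The BDD holds an element of $\mathbb F_3$, initially 0. At the beginning of each of $u_1,\dots,u_\ell$ it adds 1 to the element. It negates the element whenever a variable occurring in $par_s$ has value 1. After $u_\ell$ it holds $\sum_i(-1)^{y_i+\dots+y_\ell}=sum(Dy)$, where $y$ is the parity vector. Two nodes in each level then suffice for $u_0$. Hence $F$ has width 3.

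It remains to make the parity vector uniform. Define the $2^\ell\times2^\ell$ stochastic matrix
$$P(y,y')=\Pr\bigl[\,y+T'_ye=y'\ \big|\ |e|\le d\,\bigr],$$
with $e$ as in Lemma 1. Its size depends only on $d$, and it tends to the identity as $\eta\to0$. Let $U$ be the uniform distribution, written as a row vector. Choose $\eta_0\le1/4$ so small that $P$ is invertible and $\nu=UP^{-1}$ is positive for all $\eta\le\eta_0$. As the rows of $P$ sum to 1, $\nu$ is a probability distribution.

Choose $s_0$ once. For each example, draw $y$ from $\nu$, generate $u_1,\dots,u_\ell$ by Mix$(T'_y,y)$, choose $u_0$ uniformly, and output the label $par_{s_0}(u_0)\oplus f(y)$.

Suppose that the source is noisy, and condition on $|e|\le d$. The parity vector then has distribution $\nu P=U$, and the label is correct by (1). As $\Pr[|e|>d]\le(\ell\eta)^{d+1}$, the output $H$ is within statistical distance $m(\ell\eta)^{d+1}$ of $m$ uniform examples of $F$.

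Suppose that the source is uniform, and call the output $H'$. The assignment is then uniform and independent of $f(y)$. By (1) and $\nu P=U$, the probability that $f(y)=1$ is the same under $\nu$ as under $U$. It equals $\bigl(1+2(-1/2)^\ell\bigr)/3$, which lies in $[1/4,1/2]$. By Lemma 3 we have $H\to H'\to NULL$, and the theorem follows. □

### 3.3 Hardness of Learning and Identifying Binary Decision Diagrams

We call LPN *hard at rate $\eta$* if no randomized polynomial time algorithm for LPN$(n,\eta)$ has advantage at least $1/poly(n)$ for all large $n$. We consider three assumptions.

- **(A)** LPN is hard at every constant rate $0<\eta<1/2$.
- **(B)** For some $0<\epsilon<1$, LPN is hard at rate $1/\lceil n^\epsilon\rceil$.
- **(C)** For some $0<\epsilon<1$ and $\gamma>0$, every algorithm of time $2^{n^\gamma}$ for LPN$(n,1/\lceil n^\epsilon\rceil)$ has advantage at most $2^{-n^\gamma}$ for all large $n$.

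(C) implies (B). Since noise can be added to a source, (B) implies (A).

**Lemma 5** Let $c\ge1$ be an integer, and suppose that LPN is hard at rate $1/(6c+4)$. Then there are random functions of width 4 on $N=poly(n)$ variables such that no polynomial time test with at most $N^c$ examples has advantage at least $1/4$ for all large $n$. Under (B), the same holds with width 3 for every $c$.

**Proof** Put $C=3c+2$, $\eta=1/(2C)$, $k=\lceil C\log n\rceil$ and $R=12n$. As $1-\eta\ge4^{-\eta}$, we have $(1-\eta)^{-k}\le2^{k/C}\le2n$, so Theorem 1 applies. For large $n$ we have $N\le n^3$, and hence
$$4mR\,2^{-k}\le48\,n^{3c+1-C}=48/n .$$
A test with advantage $1/4$ would thus solve LPN with advantage $\Omega(1/(n\log n))$.

Under (B), apply Theorem 2 with a constant $d$ such that $\epsilon(d+1)>c$. Then $N=O(n)$, and $m(\ell\eta)^{d+1}$ tends to 0. □

An algorithm *weakly learns* a class if, for some constant $c_0$ and every function in the class, it does the following. Given uniform examples, it outputs with probability at least $1/2$ a circuit whose error under the uniform distribution is at most $1/2-N^{-c_0}$.

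**Corollary 1** Under (A), BDD's of width 4 with a known ordering are not weakly learnable in polynomial time. Under (B), neither are BDD's of width 3.

**Proof** Take an integer $c_0$ so large that the learner also runs in time $N^{c_0}$. A test runs the learner within this time bound, and evaluates its circuit on $N^{2c_0+1}$ new examples. It accepts if a circuit was produced and the fraction of errors is at most $1/2-N^{-c_0}/2$.

By Hoeffding's inequality, the test accepts true examples with probability at least $1/2-\exp(-N/2)$, and null examples with probability at most $\exp(-N/2)$. This contradicts Lemma 5 with $c=2c_0+2$. □

Width 2 is PAC-learnable in polynomial time under every distribution [6, 7], so width 3 is best possible.

We return to the identification problem of [2]. In the next corollary, a BDD with at most $4N+2$ nodes always satisfies the examples.

**Corollary 2** Assume (A), let $c\ge2$ be an integer, and let $m=N^c$. No polynomial time algorithm does the following for every function of width 4: given $m$ uniform examples, it outputs with probability at least $1/2$ a BDD, in any variable ordering, that has at most $m/(4\log m)$ nodes and satisfies all the examples. Under (B), the same holds for width 3.

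**Proof** Let $S=\lfloor m/(4\log m)\rfloor$. BDD's with at most $S$ nodes represent at most $(NS^2)^S\le m^{3S}\le2^{3m/4}$ functions. Each of them satisfies $m$ null examples with probability $2^{-m}$. A test that runs the algorithm and verifies its output therefore has advantage at least $1/2-2^{-m/4}$. This contradicts Lemma 5. □

For a smaller noise rate, Theorem 1 allows subexponentially many examples.

**Corollary 3** Assume (C). There are $\alpha>0$ and $N=poly(n)$ with the following properties.

1. There is a random function of width 4 on $N$ variables for which every test of time $2^{N^\alpha}$ has advantage at most $2^{-N^\alpha}$ for all large $n$. In particular, width 4 is not weakly learnable in time $2^{N^{\alpha/2}}$.
2. The same bound on the advantage holds for $x\mapsto G(Ax)$. Here $A$ is a uniformly random $L\times N$ matrix over $\mathbb F_2$, and $G$ is an explicit OR-AND-OR formula of polynomial size.

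**Proof** 1. Apply Theorem 1 with $k=\lceil n^\epsilon\rceil$, $\eta=1/k$ and $R=24$. This is allowed for large $n$, because $(1-1/k)^{-k}\le4$. Put $\mu=\min(\epsilon,\gamma)$ and $\alpha=\mu/4$. For large $n$ we have $N\le n^3$, so that $N^\alpha\le n^{3\mu/4}$.

A test of time $2^{O(N^\alpha)}$ gives an algorithm for LPN of time less than $2^{n^\gamma}$. By (C), the advantage of the test is at most
$$48k\cdot2^{-n^\gamma}+96\cdot2^{O(N^\alpha)-k}\ \le\ 2^{-n^\mu/2}$$
for large $n$. The claim on learning follows by the test of Corollary 1.

2\. We have $F(x)=G(A_0x)$, where the $L$ rows of $A_0$ compute the parities of the blocks, and $G$ does not depend on the secrets. Indeed, $F=1$ if and only if some $j\in\{0,\dots,M\}$ satisfies these three conditions:

- $j=0$ or $z_j=1$;
- $z_i=0$ for all $i>j$;
- $par_{s_0}(u_0)\ne j\bmod2$.

For each $j$, this is a conjunction of literals and clauses in the $L$ parities. So $G$ has depth 3 and size $O(ML)$.

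The rows of $A_0$ have disjoint nonempty supports, so $A_0$ has rank $L$. Choose one uniform invertible $N\times N$ matrix $B$, and replace each example $\langle x,b\rangle$ by $\langle B^{-1}x,b\rangle$. Null examples remain null. Uniform examples of $F$ become uniform examples of $G(A_0Bx)$, and $A_0B$ is uniform among the matrices of rank $L$. A uniform $L\times N$ matrix has smaller rank with probability at most $2^{L-N}\le2^{-n}$. The advantage is therefore at most $2^{-n^\mu/2}+2^{-n}\le2^{-N^\alpha}$. □

We note that the function of Theorem 1 is also a read-once formula over AND, OR, NOT and XOR. Under (A), such formulas are therefore not weakly learnable from uniform examples in polynomial time. Without XOR they are learnable [25].

## 4 Conclusion

We have shown that, under LPN assumptions, identifying a BDD remains hard when the width is a small constant, the examples are uniform and the hypothesis is arbitrary. Hardness of LPN at all constant noise rates suffices for width 4. Hardness at an inverse polynomial rate gives the optimal width 3. Subexponential hardness at such a rate gives a subexponential lower bound for width 4, and a weakly pseudorandom function of depth 3 over parities.

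Two questions remain. We do not know whether width 3 is hard under (A) alone. Also, for one fixed constant noise rate, Theorem 1 covers only a fixed polynomial number of examples. We do not know whether a single constant rate suffices to exclude all polynomial time learners for some constant width.
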